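# Gaussian approximation at a nearly optimal rate for tail risk measures in heavy-tailed regression

Claude

*Autonomous unpublished manuscript*

## 1 Extreme regression risk measures

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y$ is a real loss and $X\in\mathbb R^p$ is a covariate. Put $\bar F(y|x)=P(Y>y|X=x)$ and, for $y>0$,
$$\varphi_b(y|x)=\mathbb E(Y^b\,\mathbb 1\{Y>y\}\,|\,X=x).$$
Fix a point $x$ and orders $0<a_1<\dots<a_J=a$. The Regression Value-at-Risk and the Regression Conditional Tail Moments at a level $\alpha\le1/4$ are
$$\theta_0=\mathrm{RVaR}(\alpha|x)=\inf\{t:\bar F(t|x)\le\alpha\},\qquad \theta_j=\mathrm{RCTM}_{a_j}(\alpha|x)=\varphi_{a_j}(\theta_0|x)/\alpha .$$
They give the tail expectation $\mathrm{RCTE}=\mathrm{RCTM}_1$ and the mixtures $\mathrm{RCVaR}_\lambda=\lambda\,\mathrm{RVaR}+(1-\lambda)\,\mathrm{RCTE}$.

Let $B$ be the ball with centre $x$ and radius $h$, called the window. The effective sample size is
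$$k=n\alpha\,P(X\in B).$$
Theorem 1 of El Methni, Gardes and Girard [EGG], see also El Methni et al. [2014], states that the kernel estimator of $\theta=(\theta_0,\dots,\theta_J)$ is asymptotically Gaussian at the rate $\sqrt k$. Its main conditions are that the conditional tail index satisfies $\gamma(x)<1/(2a)$, and that the oscillation $\omega$ of the $\varphi_b$ over $B$ satisfies $\sqrt k\,\omega\to0$.

El Methni et al. [2018] extended this to all domains of attraction. Daouia et al. [2023] treated extreme regression quantiles and expectiles of dependent data. Daouia et al. [2025] corrected the Gaussian intervals for the extreme expected shortfall without covariates. These are limit theorems, and to my knowledge the accuracy that a Gaussian approximation can reach for $\theta$ has not been determined. The closest quantitative results concern slightly trimmed sums, Gribkova and Helmers [2011], means, Hall and Jing [1995], and Wald intervals in local polynomial regression, Calonico et al. [2022].

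The first aim of this paper is to replace the limit theorem by a finite-sample bound. Assume a Pareto envelope of index $\gamma<1/(2a)$ in the window, and smoothness $\beta\ge1$ of the conditional quantile function at the level $\alpha$. For each $\varepsilon>0$, we construct a randomised estimator whose Studentised error is within a constant times
$$k^{1-1/(2a\gamma)}+\sqrt k\,\omega+k^{(1-\beta)/2+\varepsilon}$$
of the standard Gaussian law in total variation. When $\gamma$ and $\omega$ are small and $\beta$ is large, this is an arbitrarily high power of $1/k$. The gain can be obtained with an arbitrarily small increase of the asymptotic variance.

The second aim is to show that all three terms are needed. For a uniform covariate, no estimator with relative standard errors of order $k^{-1/2}$ does better over this class of models, apart from the $\varepsilon$ in the last exponent.

## 2 Estimator and main results

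The tuning parameters are two integers $d,M\ge1$ and a number $\eta\in(0,1]$. Put $M_0=\lceil\eta M\rceil$, and let $m$ be the number of $X_i$ in $B$. Split the corresponding values $\max(Y_i,0)$, in their original order, into $M+2M_0$ blocks of size $w+1=\lfloor m/(M+2M_0)\rfloor$. Set $\ell=w\alpha$.

**Estimator within a block.** For a rank $i$, define $R_i\in\mathbb R^{J+1}$ as follows:

- $R_{i,0}$ is the $i$-th largest of the first $w$ values of the block;
- $R_{i,j}$ is the sum of the $a_j$-th powers of the $i$ largest of all $w+1$ values, divided by $(w+1)\alpha$.

With $i_l=\lceil\ell\rceil+l\lceil\sqrt\ell\rceil$, the block estimator is $T=\sum_{l=0}^dc_lR_{i_l}$. The weights perform a Richardson extrapolation:
$$\sum_{l=0}^dc_l\,\frac{i_l(i_l+1)\cdots(i_l+t-1)}{(w+1)(w+2)\cdots(w+t)}=\alpha^t,\qquad t=0,\dots,d.\tag{1}$$

**Combination of the blocks.** The first $M_0$ blocks form a pilot sample. Let $\mu$ and $\hat C$ be the empirical mean and covariance matrix (with divisor $M_0$) of their estimators, and put
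$$\hat S=\frac1M\Big(\hat C+\frac\eta\ell\,\mathrm{diag}(\mu)^2\Big).$$
Let $T_1,T_2,\dots$ be the estimators from the remaining blocks, and let $\phi_S$ denote the $\mathcal N(0,S)$ density. Draw an independent Poisson variable $N$ with mean $M$. The final estimator $\hat\theta$ is $\mu$ plus a random vector whose density is proportional to the positive part of
$$\prod_{b=1}^N\Big(1-\frac{T_b-\mu}M\cdot\nabla\Big)\phi_{\hat S}.\tag{2}$$
If $N>M+M_0$, put $\hat\theta=\mu$. If $w<1$, $i_d>w$ or $\hat S$ is singular, put $\hat\theta=0$ and $\hat S=I$.

Given the pilot, (2) is an unbiased estimator of a Gaussian density. This rests on the classical Poisson estimator of an exponential, see Beskos et al. [2006]. Sampling from the positive part of a signed kernel is an idea taken from Lou et al. [2024]. A related mean correction appears in the sampling literature, Chen et al. [2026]. The work here lies in controlling the negative part of (2) under heavy tails, and in handling the nonlinearity of $\theta$.

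### Assumptions

Let $Q(u)=\mathrm{RVaR}(u|x)$ and $q=Q(\alpha)$. Let $\bar F_h$ be the survival function of $\max(Y,0)$ given $X\in B$, and $Q_h$ its generalised inverse. Put
$$f(s)=Q(\alpha s)/q,\qquad f_h(s)=Q_h(\alpha s)/q .$$
Fix $\gamma\in(0,1/(2a))$, $\beta\ge1$, $\xi\in(0,1)$ and $L\ge1$.

**(A.1)** $\bar F(\cdot|x')$ is continuous for $x'\in B$, $q>0$, and $f_h(s)\le Ls^{-\gamma}$ for $0<s\le1$.

**(A.2)** On $[1/2,2]$, $f$ is $L$-Lipschitz and $|f(s)-P(s)|\le L|s-1|^\beta$, for a polynomial $P$ of degree less than $\beta$ with coefficients bounded by $L$.

**(A.3)** For $b\in\{0,a_1,\dots,a_J\}$, $|z/q-1|\le\xi$ and $x'\in B$,
$$|\varphi_b(z|x')-\varphi_b(z|x)|\le\omega\,\varphi_b(z|x)<\infty .$$

For $\beta=1$, (A.2) is only a Lipschitz condition. No density is required for $X$, and no second-order tail condition is used.

Accuracy is measured by
$$\Delta=\mathbb E\,d_{TV}\big(\mathcal L(\hat\theta-\theta\,|\,\hat S),\ \mathcal N(0,\hat S)\big).$$
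This bounds the total variation distance between the law of $\hat S^{-1/2}(\hat\theta-\theta)$ and $\mathcal N(0,I)$. Let $\Delta'$ be the same quantity for the tail moments alone, that is, for the coordinates $1,\dots,J$. Write $D=\mathrm{diag}(\theta)$.

**Theorem 1** *Assume (A.1)–(A.3), and let $d\ge\beta$ and $A>0$. For all $n$, $h$, $M$ and $\alpha\le1/4$,*
$$\Delta\le C\Big(k^{1-1/(2a\gamma)}+\sqrt k\,\omega+\sqrt k\,(M/k)^{\beta/2}+M^{-A}\Big),\tag{3}$$
$$\Delta'\le C\Big(k^{1-1/(2a\gamma)}+\sqrt k\,\omega+\sqrt k\,(M/k)^{(\beta+1)/2}+M^{-A}\Big).\tag{4}$$
*The eigenvalues of $kD^{-1}\hat SD^{-1}$ lie in $[\Lambda^{-2},\Lambda^2]$ outside an event whose probability is at most the right side of (4). The constants $C$ and $\Lambda$ depend only on $a_1,\dots,a_J,\gamma,\beta,\xi,L,d,\eta,A$. They can be chosen uniformly for $\gamma$ in a compact subset of $(0,1/(2a))$.*

**Choice of $M$.** Take $M$ of order $k^\varepsilon$ with $\varepsilon$ small. The last term is then negligible, since $A$ is arbitrary, and (3) gives the bound announced in Section 1. The proof is conditional on $m$, so $M=\lceil(m\alpha)^\varepsilon\rceil$ is allowed.

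**Corollary 1** *Under the assumptions of Theorem 1, let $M=\lceil k^\varepsilon\rceil$ with $\varepsilon>0$ small enough. If $\beta>1/(a\gamma)-1$, then*
$$\Delta\le C\big(k^{1-1/(2a\gamma)}+\sqrt k\,\omega\big).$$
*At every nominal level, the same bound holds for the coverage error of the Wald ellipsoid for $\theta$. It also holds for one-sided and two-sided Wald intervals for any linear combination of the $\theta_j$, such as $\mathrm{RCTE}$ and $\mathrm{RCVaR}_\lambda$ when $1$ is among the orders. For $\Delta'$ and the tail moments alone, $\beta>1/(a\gamma)-2$ is enough.*

**Comparison with the kernel estimator.** Let $\tilde\theta$ be the estimator of [EGG] with the uniform kernel. Define the symmetric matrix $\Sigma$ by $\Sigma_{00}=\gamma^2(x)$, $\Sigma_{0j}=a_j\gamma^2(x)$ and
$$\Sigma_{ij}=a_ia_j\gamma^2(x)\,\frac{2-(a_i+a_j)\gamma(x)}{1-(a_i+a_j)\gamma(x)},\qquad i,j\ge1 .$$
Suppose that $y^{1/\gamma(x)}\bar F(y|x)$ is a normalised slowly varying function. As $\alpha=\alpha_n\to0$, (A.2) then holds with $\beta=1$, and
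$$\varepsilon_n:=\operatorname*{ess\,sup}_{1/2\le s\le2}\big|f'(s)+\gamma(x)s^{-\gamma(x)-1}\big|\to0 .$$

**Corollary 2** *Assume this normalised regular variation, with $0<\gamma(x)\le\gamma$. Let $d\ge1$ and suppose that, as $n\to\infty$,*

- *$\alpha\to0$ and $k\to\infty$;*
- *(A.1) and (A.3) hold with fixed $\gamma,L,\xi$, and $\sqrt k\,\omega\to0$;*
- *$\sup_{x'\in B}|\varphi_b(q|x')/\varphi_b(q|x)-1|\to0$ for all $b=a_i+a_j$;*
- *$M\to\infty$ and $M(\varepsilon_n^2+k^{-1/2})\to0$.*

*For fixed $\eta$, $\Delta\to0$ and $\sqrt k\,D^{-1}(\hat\theta-\theta)$ converges in total variation to $\mathcal N\big(0,(1+2\eta)(\Sigma+\eta I)\big)$. Moreover, there is a sequence $\eta_n\to0$, which can be taken to decrease arbitrarily slowly, for which*
$$\sqrt k\,D^{-1}(\hat\theta-\theta)\to\mathcal N(0,\Sigma)\ \text{ in total variation},\qquad \sqrt k\,D^{-1}(\hat\theta-\tilde\theta)\overset P\longrightarrow0 .$$

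Exact first-order equivalence thus costs only an arbitrarily slowly diverging factor in (3) and (4).

For continuous conditional laws, the distributional conditions of Corollary 2 follow from those of [EGG], read as follows. Their normalisation condition covers $\bar F(\cdot|x)$. Their maximum of oscillations includes the orders $0$, $a_j$, $a_i+a_j$ and one order $b\in(2a,1/\gamma(x))$. Markov's inequality and Karamata's theorem then give $\bar F_h(tq)\le C\alpha t^{-b}$ for $t\ge1$, which is (A.1) with $\gamma=1/b$.

Corollary 2 therefore recovers their theorem for the uniform kernel. By the Cauchy–Schwarz inequality, this kernel minimises $\|K\|_2$ among densities on the unit ball, so it has the smallest limiting covariance in that theorem.

## 3 Illustration in the Hall class

Consider the family used in the simulations of [EGG],
$$\bar F(y|x')=\tfrac12\big(y^{-1/\gamma(x')}+y^{-2/\gamma(x')}\big),\qquad y\ge1 .$$
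Let $\gamma(\cdot)$ be Lipschitz with $0<\gamma(x)<1/2$, and take $\theta=(\mathrm{RVaR},\mathrm{RCTE})$. Let $\alpha\to0$, $k\to\infty$ and $\sqrt k\,h\log(1/\alpha)\to0$. Here
$$\mathrm{RVaR}(u|x')=\Big(\frac{1+\sqrt{1+8u}}{4u}\Big)^{\gamma(x')},\qquad \varphi_b(z|x')=\frac{z^{b-1/\gamma(x')}}{2-2b\gamma(x')}+\frac{z^{b-2/\gamma(x')}}{2-b\gamma(x')}.$$
Hence (A.1) holds with $\gamma=\sup_B\gamma(\cdot)=\gamma(x)+O(h)$, (A.2) holds for every $\beta$, and (A.3) holds with $\omega=O(h\log(1/\alpha))$. Take $M=\lceil\sqrt k\rceil$ and $d\ge2/\gamma(x)$. Since $h\log k\to0$, Theorem 1 gives
$$\Delta=O\big(k^{1-1/(2\gamma(x))}+\sqrt k\,h\log(1/\alpha)\big).$$
The first term is $k^{-1/2}$, $k^{-1}$ and $k^{-2}$ for $\gamma(x)=1/3$, $1/4$ and $1/6$. To benefit from it, $h$ must make the second term equally small.

By contrast, the law of $\tilde\theta$ given $m$ stays at distance at least of order $k^{-1/2}$ from all Gaussian laws, even when $Y$ is Pareto and independent of $X$. Indeed, with $i=\lceil m\alpha\rceil\sim k$, the density of $\tilde\theta_0/\theta_0$ is proportional to $t^{-i/\gamma-1}(1-\alpha t^{-1/\gamma})^{m-i}$. In the variable $\sqrt k(t-1)/\gamma$, it tends to the standard Gaussian density. The third derivative of its logarithm is $(1+3\gamma+o(1))/\sqrt k$ uniformly on compact sets, whereas a Gaussian log-density is quadratic.

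These are comparisons of orders. The constants have not been optimised, and no claim is made about small samples.

## 4 Optimality: a lower bound for all estimators

Adding a very large Gaussian noise makes any estimator nearly Gaussian, so a lower bound must fix the order of the standard error. Let $X$ be uniform on the unit ball centred at $x$, and let $h\le1/2$. Let $\mathcal P$ be the class of models with this design which satisfy (A.1)–(A.3), and in which $y^{1/\gamma}\bar F(y|x')$ has a finite positive limit for every $x'$.

For a possibly randomised estimator $\check\theta$ of $\theta_j$ with standard error $\check\sigma>0$, put
$$\mathcal R_j=\sup_{P\in\mathcal P}\Big\{\sup_t\Big|P\Big(\frac{\check\theta-\theta_j}{\check\sigma}\le t\Big)-\Phi(t)\Big|+P\Big(\frac{\sqrt k\,\check\sigma}{\theta_j}\notin[\Lambda^{-1},\Lambda]\Big)\Big\},$$
where $\Phi$ is the standard Gaussian distribution function. Write $\beta_0=\beta$, and $\beta_j=\beta+1$ for $j\ge1$.

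**Theorem 2** *Fix $p,a_1,\dots,a_J,\gamma,\beta,\xi$, $\Lambda\ge1$ and $\varepsilon>0$. There are positive constants $c,L_0,\alpha_0,k_0$ such that, if $L\ge L_0$, $\alpha\le\alpha_0$ and $k\ge k_0$, every pair $(\check\theta,\check\sigma)$ satisfies*
$$\mathcal R_j\ge c\Big(k^{1-1/(2a_j\gamma)}+\min(1,\sqrt k\,\omega)+k^{(1-\beta_j)/2-\varepsilon}\Big).$$
*The first term is omitted for $j=0$.*

The case $j=J$ matches (4), and the cases $j=0$ and $j=J$ together match (3). Under the smoothness condition of Corollary 1, the rate is therefore optimal over $\mathcal P$ up to a constant. Otherwise it is optimal up to an arbitrarily small power of $k$.

## 5 Proofs

Put $r=1/(a\gamma)>2$. Fix $\rho\in(2,\min(3,r))$ and an even integer $\kappa\ge\max\{r+1,\,2A+2,\,4A/(\rho-2)\}$. Let
$$\Psi(u)=\min(u,u^\kappa),\qquad \delta=k^{1-r/2}+M^{-A}.$$
Note that $\Psi(u+v)\le2^\kappa(\Psi(u)+\Psi(v))$. The constants $c,C$ may change from line to line.

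We use the inequality of Rosenthal [1970]: for independent centred variables and $t\ge2$,
$$\mathbb E\Big|\sum V_i\Big|^t\le C_t\Big\{\Big(\sum\mathbb E|V_i|^2\Big)^{t/2}+\sum\mathbb E|V_i|^t\Big\}.$$
By infinite divisibility it extends to centred sums over a Poisson process, with integrals against the intensity on the right.

### 5.1 The signed density

For $z_1,\dots,z_N\in\mathbb R^{J+1}$ and a positive definite matrix $S$, let
$$\psi=\prod_b(1-z_b\cdot\nabla)\phi_S,\qquad z_\bullet=\sum_bz_b,\qquad V=\sum_bz_bz_b^\top,\qquad u=\max_b|z_b| .$$
The Fourier transform of $\psi$ is $\hat\psi(t)=e^{-t^\top St/2}\prod_b(1+\mathrm i\,t\cdot z_b)$, so $\int\psi=1$. Since $\hat\psi$ is a polynomial times a Gaussian function, the contour in the inversion formula may be shifted. For every real vector $v$,
$$\psi(y)=(2\pi)^{-(J+1)}\int e^{-\mathrm i(t-\mathrm iv)\cdot y}\,\hat\psi(t-\mathrm iv)\,dt.\tag{5}$$
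In this subsection, constants depend only on $J$, $\kappa$ and the positive numbers $c_0,C_0$ below.

**Lemma 1** *If $V+c_0I\le S\le C_0I$, then $\int\psi_-\le Cu^\kappa$ and $\|\psi-\phi_{S-V}(\cdot-z_\bullet)\|_1\le Cu^{1/4}$.*

*Proof.* Let $S_1=S-V$. The Fourier transform of $\psi(z_\bullet+\cdot)$ is $e^{-t^\top S_1t/2}H(t)$, where
$$H(t)=\prod_b(1+\mathrm i\,t\cdot z_b)\exp\big(-\mathrm i\,t\cdot z_b-(t\cdot z_b)^2/2\big).$$
For a complex number $s=s'+\mathrm is''$ we have $|1+\mathrm is|^2\le\exp(-2s''+s''^2+s'^2)$, hence $|(1+\mathrm is)e^{-\mathrm is-s^2/2}|\le e^{s''^2}$. Therefore
$$|H(t-\mathrm iv)|\le e^{v^\top Vv}\quad\text{for real }t,v.\tag{6}$$
Taylor's formula also gives $|\log H(t)|\le C\sum_b|t\cdot z_b|^3\le Cu|t|^3$ for complex $t$ with $u|t|\le1/2$.

Shifting the contour by $v=y/|y|$ and using (6) gives $|\psi(z_\bullet+y)|\le Ce^{-|y|}$. This proves the lemma when $u$ is bounded away from zero.

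Now let $u$ be small. Shifting by $v=S_1^{-1}y$ gives
$$\psi(z_\bullet+y)=\phi_{S_1}(y)\;\mathbb E\,H(Z-\mathrm iS_1^{-1}y),\qquad Z\sim\mathcal N(0,S_1^{-1}).$$
Let $|y|\le u^{-1/5}$. On $\{|Z|\le u^{-1/4}\}$ we have $|H-1|\le Cu^{1/4}$. By (6), the complement contributes at most $C\exp(Cu^{-2/5}-cu^{-1/2})\le Cu^{1/4}$ to $\mathbb E|H-1|$. Thus
$$\psi(z_\bullet+y)=\phi_{S_1}(y)\big(1+O(u^{1/4})\big)>0\quad\text{for }|y|\le u^{-1/5}.$$
Outside this ball, $|\psi(z_\bullet+\cdot)|$ and $\phi_{S_1}$ have integrals at most $C\exp(-u^{-1/5}/2)\le Cu^\kappa$. ∎

**Proposition 1** *Let $z_1,\dots,z_N$ be the points of a Poisson process whose intensity $\nu$ is finite and has finite second moments. Put*
$$b_\nu=\int z\,d\nu,\qquad V_\nu=\int zz^\top d\nu,\qquad \nu_3=\int_{|z|\le1}|z|^3d\nu,$$
*and suppose that $V_\nu+2c_0I\le S\le C_0I$. Given the points, draw $W$ from the density $\psi_+/\int\psi_+$. Then*
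$$d_{TV}\big(\mathcal L(W),\mathcal N(b_\nu,S)\big)\le C\delta_\nu,\qquad \delta_\nu:=\int\Psi(|z|)\,d\nu+\nu_3^{\kappa/2}.$$

*Proof.* For $|v|\le1$, let $w_{t,v}(z)=|1+v\cdot z+\mathrm i\,t\cdot z|$. Let $P_{t,v}$ be the law of the Poisson process with intensity $w_{t,v}\,d\nu$. For every event $\mathcal E$,
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\prod_bw_{t,v}(z_b)\Big]=\exp\Big(\int(w_{t,v}-1)\,d\nu\Big)P_{t,v}(\mathcal E).$$
Since $w_{t,v}\le(1+w_{t,v}^2)/2$, the exponent is at most $v\cdot b_\nu+(v^\top V_\nu v+t^\top V_\nu t)/2$. Hence (5) yields
$$\mathbb E\big[\mathbb 1_{\mathcal E}|\psi(y)|\big]\le Ce^{-v\cdot(y-b_\nu)}\int e^{-c_0|t|^2}P_{t,v}(\mathcal E)\,dt.\tag{7}$$

The same computation gives $\mathbb E|\hat\psi(t)|\le e^{-c_0|t|^2}$, so Fubini's theorem applies in (5) with $v=0$. As $\mathbb E\prod_b(1+\mathrm i\,t\cdot z_b)=e^{\mathrm it\cdot b_\nu}$, we obtain $\mathbb E\psi=\phi_S(\cdot-b_\nu)$. Moreover $\|\psi_+/\int\psi_+-\psi\|_1\le2\int\psi_-$. The distance in the statement is therefore at most $\mathbb E\int\psi_-$.

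Take $\mathcal E=\{u>1\}\cup\{V\not\le V_\nu+c_0I\}$. Lemma 1 applies on the complement, so
$$\mathbb E\Big[\mathbb 1_{\mathcal E^c}\int\psi_-\Big]\le C\,\mathbb E\sum_b|z_b|^\kappa\mathbb 1\{|z_b|\le1\}\le C\delta_\nu .$$

To bound $P_{t,v}(\mathcal E)$, put $\tau=2+|t|$ and use $w_{t,v}(z)\le1+(1+|t|)|z|$. First,
$$P_{t,v}(u>1)\le\tau\int_{|z|>1}|z|\,d\nu .$$
Next, let $V'=\sum_bz_bz_b^\top\mathbb 1\{|z_b|\le1\}$. Then $\mathbb E_{t,v}V'\le V_\nu+\tau\nu_3I$. On $\mathcal E\cap\{u\le1\}$ we thus have $\tau\nu_3+\|V'-\mathbb E_{t,v}V'\|\ge c_0$. By the inequalities of Markov and Rosenthal, this event has $P_{t,v}$-probability at most
$$C\Big\{(\tau\nu_3)^\kappa+(\tau\nu_3)^{\kappa/2}+\tau\int_{|z|\le1}|z|^{2\kappa}d\nu\Big\}.$$
Since $\nu_3\le\operatorname{tr}V_\nu\le C$, it follows that $P_{t,v}(\mathcal E)\le C\tau^\kappa\delta_\nu$.

Insert this in (7), take $v=(y-b_\nu)/|y-b_\nu|$ and integrate over $y$. This gives $\mathbb E[\mathbb 1_{\mathcal E}\|\psi\|_1]\le C\delta_\nu$. ∎

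### 5.2 The block estimator

Theorem 1 is trivial unless $1/k$, $1/M$, $M/k$ and $\sqrt k\,\omega$ are all below a small constant, which we now assume. Put $\lambda_j=q^{a_j}/\theta_j\le1$ and
$$\Theta_0(s)=f(s),\qquad \Theta_j(s)=\lambda_j\int_0^sf(t)^{a_j}dt\quad(j\ge1).$$
Then $\Theta_j(1)=1$ for all $j$. Define $\Theta_{h,j}$ in the same way from $f_h$, with the same $\lambda_j$.

**Lemma 2** *On a fixed interval $\mathcal I=[1-c,1+c]$, $|\Theta_{h,j}-\Theta_j|\le C\omega$ for $j=0,\dots,J$.*

*Proof.* We may assume $\omega>0$. Choose $\mathcal I$ so that $|f-1|\le\min(\xi,1/2)$ on the concentric interval of double length. For $s$ in that interval and $z=Q(\alpha s)$, continuity gives $\bar F(z|x)=\alpha s$. Averaging (A.3) over $B$ gives $\bar F_h(z)=\alpha s'$ with $|s'-s|\le\omega s$.

Applying this at $s(1\pm2\omega)$ shows that $f(s(1+2\omega))\le f_h(s)\le f(s(1-2\omega))$ on $\mathcal I$. As $f$ is Lipschitz, the case $j=0$ follows.

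For $j\ge1$, we have $\varphi_{a_j}(z|x)=\alpha\theta_j\Theta_j(s)$, while the average of $\varphi_{a_j}(z|\cdot)$ over $B$ is $\alpha\theta_j\Theta_{h,j}(s')$. Hence $|\Theta_{h,j}(s')-\Theta_j(s)|\le\omega\Theta_j(s)\le2\omega$. Finally, $\Theta_{h,j}$ is $C$-Lipschitz on $[1/4,\infty)$ by (A.1). ∎

**Lemma 3** *Condition on a value of $m$ with $k/2\le m\alpha\le2k$, so that $\ell\asymp k/M$. Let $\zeta=\sqrt\ell\,D^{-1}(T-\mathbb ET)$. Then $\max_l|c_l|\le C$ and*
$$|(\mathbb ET)_j/\theta_j-1|\le C(\omega+\ell^{-\beta_j/2}),\qquad j=0,\dots,J,\tag{8}$$
$$\mathbb E|\zeta|^\rho\le C,\qquad M\,\mathbb E\Psi(|\zeta|/\sqrt M)\le C\delta.\tag{9}$$

*Proof.* Represent the block as $Q_h(U_1),\dots,Q_h(U_{w+1})$ with independent uniform variables. For $i=\ell+O(\sqrt\ell)$, put $Z_i=U_{i:w}/\alpha$. The order statistic $U_{i:w}$ is distributed as the ratio of the $i$-th to the $(w+1)$-th partial sum of standard exponential variables. Hence, for every fixed $t>0$ and large $\ell$,
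$$\mathbb E|Z_i-1|^t\le C\ell^{-t/2},\qquad \mathbb E(Z_i^t+Z_i^{-t})\le C.\tag{10}$$
The same holds with $w+1$ in place of $w$.

*Weights.* The fraction in (1) equals $\mathbb EU_{i_l:w}^t$. So (1) says that
$$\sum_lc_l\,\mathbb E\,\Pi(Z_{i_l})=\Pi(1)\quad\text{for every polynomial }\Pi\text{ of degree at most }d.\tag{11}$$
In the basis $(\sqrt\ell(s-1))^t$, the matrix of this system has bounded entries, by (10). Its entry $(t,l)$ is a polynomial of degree $t$ in $l$, with leading coefficient
$$\frac{(\sqrt\ell\,\lceil\sqrt\ell\rceil/\alpha)^t}{(w+1)\cdots(w+t)}\ge\Big(\frac w{w+d}\Big)^t .$$
The determinant is the product of these coefficients and the Vandermonde determinant of $0,\dots,d$. It is bounded away from zero, so the weights are bounded.

*Bias.* Clearly $\mathbb ER_{i,0}=\theta_0\,\mathbb E\Theta_{h,0}(Z_i)$. A given $U_t$ is among the $i$ smallest of the block exactly when it lies below the $i$-th smallest of the other $w$ variables. Thus, for $j\ge1$,
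$$\mathbb ER_{i,j}=\frac1\alpha\int_0^1Q_h(u)^{a_j}P(U_{i:w}>u)\,du=\theta_j\,\mathbb E\Theta_{h,j}(Z_i).$$

There are polynomials $\Pi_j$ of degree at most $\lceil\beta\rceil\le d$, with bounded coefficients, such that $|\Theta_j(s)-\Pi_j(s)|\le C|s-1|^{\beta_j}$ on $\mathcal I$. For $j=0$, take the polynomial $P$ of (A.2). For $j\ge1$, shrink $\mathcal I$ so that $P\ge1/2$ on it. Then replace $f^{a_j}$ in $\Theta_j(s)=1+\lambda_j\int_1^sf^{a_j}$ by the Taylor polynomial of $P^{a_j}$ at $1$ of degree $\lceil\beta\rceil-1$.

Since $\Pi_j(1)=1$, (11) gives
$$(\mathbb ET)_j/\theta_j-1=\sum_lc_l\,\mathbb E(\Theta_{h,j}-\Pi_j)(Z_{i_l}).\tag{12}$$
By Lemma 2 and (10), the event $\{Z_{i_l}\in\mathcal I\}$ contributes at most $C(\omega+\ell^{-\beta_j/2})$. Outside $\mathcal I$, $|\Theta_{h,j}(s)-\Pi_j(s)|\le C(s^{-\gamma}+s^d)$ by (A.1). By (10) and the Cauchy–Schwarz inequality, this part contributes $O(\ell^{-\beta_j/2})$. This proves (8).

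*Moments.* Since $\sqrt\ell\,\omega\le C$, the same splitting shows that $\sqrt\ell(f_h(Z_i)-1)$ is bounded in $L^\kappa$. Hence so is the coordinate $0$ of $\zeta$.

For $j\ge1$, let $\chi_t=f_h(U_t/\alpha)^{a_j}\mathbb 1\{U_t\le\alpha\}$ and $N_\alpha=\#\{t\le w+1:U_t\le\alpha\}$. By monotonicity of $f_h$,
$$\frac{R_{i,j}}{\theta_j}=\frac{\lambda_j}{(w+1)\alpha}\Big(\sum_t\chi_t+E_i\Big),\qquad |E_i|\le|N_\alpha-i|\;f_h\big(\min(1,U_{i:w+1}/\alpha)\big)^{a_j}.\tag{13}$$
By (A.1), (10) and the moment bounds for the binomial law, $E_i/\sqrt\ell$ is bounded in $L^\kappa$. So the coordinate $j$ of $\zeta$ is the sum of a term bounded in $L^\kappa$ and a bounded multiple of $\ell^{-1/2}\sum_t(\chi_t-\mathbb E\chi_t)$. A term bounded in $L^\kappa$ satisfies (9), because $M^{1-\kappa/2}\le\delta$.

It remains to treat the sum. By (A.1), $P(\chi_t>0)\le\alpha$ and $P(\chi_t>y)\le C\alpha y^{-r}$. Hence $\mathbb E\chi_t^2+\mathbb E\chi_t^\rho\le C\alpha$, and Rosenthal's inequality gives the first bound in (9).

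For the second bound, put $k_1=\ell M\asymp k$. The tail bound gives
$$\mathbb E\big[\chi_t^\kappa\mathbb 1\{\chi_t\le\sqrt{k_1}\}\big]\le C\alpha k_1^{(\kappa-r)/2},\qquad \mathbb E\big[\chi_t\mathbb 1\{\chi_t>\sqrt{k_1}\}\big]\le C\alpha k_1^{(1-r)/2}.$$
Split $k_1^{-1/2}\sum_t(\chi_t-\mathbb E\chi_t)$ into the two corresponding centred sums. The first has $\kappa$-th moment at most $C(M^{-\kappa/2}+\ell k_1^{-r/2})$, by Rosenthal's inequality. The second has first absolute moment at most $C\ell k_1^{-r/2}$. Use $\Psi(u)\le u^\kappa$ for the first and $\Psi(u)\le u$ for the second, and multiply by $M$. ∎

### 5.3 Proof of Theorem 1 and Corollary 1

By Chernoff's bounds, the events $m\alpha\notin[k/2,2k]$ and $N>M+M_0$ have probability at most $C\delta$. We may therefore condition on $m$ as in Lemma 3, and extend $T_1,T_2,\dots$ to an infinite independent sequence.

**The pilot.** Let $\Gamma=\mathrm{Cov}(\zeta)$. Let $\bar\zeta$ and $\bar\Gamma$ be the averages of $\zeta$ and $\zeta\zeta^\top$ over the pilot blocks. For every fixed $\epsilon>0$,
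$$P\big(|\bar\zeta|>\epsilon\ \text{ or }\ \|\bar\Gamma-\Gamma\|>\epsilon\big)\le C_\epsilon\delta.\tag{14}$$
Indeed, by (9), discarding the values with $|\zeta|>\sqrt M$ alters the pilot with probability at most $C\delta$. It changes $\mathbb E\zeta$ and $\mathbb E\zeta\zeta^\top$ by $O(M^{1-\rho/2})$. After this truncation, Rosenthal's inequality and (9) bound the centred $\kappa$-th moments of both averages by $C(M^{-\kappa(\rho-2)/4}+\delta)\le C\delta$. Markov's inequality gives (14).

Take $\epsilon=\eta/12$ and condition on a pilot outside the event in (14). Then
$$S:=k_1D^{-1}\hat SD^{-1}=\bar\Gamma-\bar\zeta\bar\zeta^\top+\eta\,\mathrm{diag}(D^{-1}\mu)^2 .$$
By (8), the coordinates of $D^{-1}\mu=D^{-1}\mathbb ET+\bar\zeta/\sqrt\ell$ are close to $1$, so their squares lie in $[1/2,2]$. Consequently
$$\Gamma+\bar\zeta\bar\zeta^\top+\tfrac\eta4I\le S\le CI.\tag{15}$$
This proves the assertion on the eigenvalues.

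**The remaining blocks.** Let $\zeta_b=\sqrt\ell\,D^{-1}(T_b-\mathbb ET)$. The linear map $\sqrt{k_1}D^{-1}$ turns (2) into the signed density $\psi$ with $z_b=(\zeta_b-\bar\zeta)/\sqrt M$. These points form a Poisson process whose intensity $\nu$ is $M$ times the law of $z_1$. We have $b_\nu=-\sqrt M\bar\zeta$ and $V_\nu=\Gamma+\bar\zeta\bar\zeta^\top$.

By (9), $\nu_3\le\int|z|^\rho d\nu\le CM^{1-\rho/2}$ and $\int\Psi(|z|)d\nu\le C\delta$. So $\delta_\nu\le C\delta$. With $W$ as in Proposition 1,
$$\sqrt{k_1}\,D^{-1}(\hat\theta-\mathbb ET)=\sqrt M\bar\zeta+W.\tag{16}$$
By (15) the proposition applies, and the conditional law of $\hat\theta$ is within $C\delta$ of $\mathcal N(\mathbb ET,\hat S)$.

**The centring.** By (15) again,
$$d_{TV}\big(\mathcal N(\mathbb ET,\hat S),\mathcal N(\theta,\hat S)\big)\le C\sqrt k\,\max_j|(\mathbb ET)_j/\theta_j-1|.\tag{17}$$
For the marginal laws of the coordinates $1,\dots,J$, the maximum runs over $j\ge1$ only. Apply (8) and average over $m$ and the pilot. Since $\hat S$ is a function of these, convexity of the total variation distance gives (3) and (4).

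For Corollary 1, choose $\varepsilon$ with $\beta(1-\varepsilon)\ge r-1$, or $(\beta+1)(1-\varepsilon)\ge r-1$ in the case of $\Delta'$. Then take $A\ge r/(2\varepsilon)$. The coverage statements follow because Wald regions have exact coverage when $\hat\theta-\theta$ has the conditional law $\mathcal N(0,\hat S)$. ∎

### 5.4 Proof of Corollary 2

Since $m\alpha/k\to1$ in probability, we may condition on a sequence of values of $m$ with this property. Then $k/k_1\to1+2\eta$.

**Bias.** On $[1/2,2]$, $|f(s)-1+\gamma(x)(s-1)|\le\varepsilon_n|s-1|+C|s-1|^2$. Use this linear approximation in (12) for $j=0$, and use (8) with $\beta=1$ for $j\ge1$. The right side of (17) is then at most $C(\sqrt k\,\omega+\varepsilon_n\sqrt M+M/\sqrt k)$, which tends to zero. Hence $\Delta\to0$.

**Covariance.** Define a vector function $\Xi$ by
$$\Xi_0(u)=\gamma(x)\mathbb 1\{u\le\alpha\},\qquad \Xi_j(u)=\lambda_j\big(f_h(u/\alpha)^{a_j}-1\big)\mathbb 1\{u\le\alpha\}.$$
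The oscillation conditions and Karamata's theorem give $\lambda_j\to1-a_j\gamma(x)$, and $\int_0^1f_h^b\to1/(1-b\gamma(x))$ for $b=a_j$ and $b=a_i+a_j$. Therefore $\alpha^{-1}\mathrm{Cov}\,\Xi(U_1)\to\Sigma$. This matrix is nonsingular, being the Gram matrix in $L^2(0,1)$ of the linearly independent functions $\gamma(x)$ and $(1-a_j\gamma(x))(s^{-a_j\gamma(x)}-1)$.

By Chebyshev's inequality and monotonicity,
$$\#\{t\le w:U_t\le\alpha(1+y/\sqrt\ell)\}=N_\alpha+y\sqrt\ell+o_P(\sqrt\ell)$$
uniformly for bounded $y$. With (10), this gives $\ell(Z_i-1)=i-N_\alpha+o_P(\sqrt\ell)$. In (13), Lemma 2 gives $E_i=i-N_\alpha+o_P(\sqrt\ell)$. Thus, with $\zeta^*=\ell^{-1/2}\sum_t(\Xi(U_t)-\mathbb E\Xi(U_t))$,
$$\sqrt\ell\,D^{-1}(R_i-\theta)=\zeta^*+\frac{i-\ell}{\sqrt\ell}\big(-\gamma(x),\lambda_1,\dots,\lambda_J\big)^\top+o_P(1).\tag{18}$$

By (1), $\sum c_l=1$ and $\sum c_l(i_l-\ell)=\alpha$. So $\sqrt\ell\,D^{-1}(T-\theta)-\zeta^*\to0$ in probability. Both terms are bounded in $L^\rho$ with $\rho>2$, hence $\mathbb E|\zeta-\zeta^*|^2\to0$ and $\Gamma\to\Sigma$. By (14), $S\to\Sigma+\eta I$ in probability. Together with $\Delta\to0$, this proves the statement for fixed $\eta$.

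**Equivalence.** Since $\int|z|^\rho d\nu\to0$, we have $\max_b|z_b|\to0$ and $V\to\Sigma$ in probability. By Lemma 1, on a suitable probability space $W=z_\bullet+\sqrt\eta\,\mathcal G+o_P(1)$, with $\mathcal G$ standard Gaussian. Using (16), $N-M=O_P(\sqrt M)$ and $\bar\zeta=o_P(1)$, we obtain
$$\sqrt{k_1}\,D^{-1}(\hat\theta-\theta)=M^{-1/2}\sum_{b=1}^M\zeta_b^*+\sqrt\eta\,\mathcal G+o_P(1).$$

The argument for (18) also applies to $\tilde\theta$, with the whole window as a single block and $i=m\alpha+O(1)$. The leading terms of $D^{-1}(\hat\theta-\theta)$ and $D^{-1}(\tilde\theta-\theta)$ are thus centred averages of $\Xi/\alpha$. The first is over an asymptotic fraction $1/(1+2\eta)$ of the window, and the second is over all of it. The covariance of their difference, multiplied by $k$, tends to $2\eta\Sigma$. Hence
$$\limsup_nP\big(\sqrt k\,|D^{-1}(\hat\theta-\tilde\theta)|>t\big)\le C'\eta/t^2,$$
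with $C'$ independent of $\eta$. A diagonal choice of $\eta_n$ among $1,1/2,1/3,\dots$, staying at each value as long as desired, completes the proof. ∎

### 5.5 Proof of Theorem 2

Write $\mathcal R=\mathcal R_j$. We may assume $\mathcal R\le1/10$. For $P\in\mathcal P$, let $H_P(t)=\mathbb E_P\Phi((\check\theta-t)/\check\sigma)-1/2$. Integration by parts gives $|H_P(\theta_j)|\le\mathcal R$.

With probability at least $1/2$, both $|\check\theta-\theta_j|\le2\check\sigma$ and $\check\sigma\le\Lambda\theta_j/\sqrt k$ hold. Since $\Phi$ is increasing, it follows that
$$|H_P(t)|\ge c\min\big(1,\sqrt k\,|t/\theta_j-1|\big)-\mathcal R.\tag{19}$$
Consequently, for $P_0,P_1\in\mathcal P$,
$$2\mathcal R\ge c\min\big(1,\sqrt k\,|\theta_j(P_1)/\theta_j(P_0)-1|\big)-d_{TV}(P_0^{\otimes n},P_1^{\otimes n}).\tag{20}$$

Let $P_0$ be the model with $\bar F(y|x')=y^{-1/\gamma}$ for $y\ge1$ and all $x'$. It belongs to $\mathcal P$ when $L$ is large. Let $b_1$ be a continuous function with values in $[0,1]$, equal to $1$ on $B$ and to $0$ for $|x'-x|\ge2h$. It suffices to bound $\mathcal R$ from below by each of the three terms separately.

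**The tail term ($j\ge1$).** As in Bahadur and Savage [1956], we perturb a part of the tail that is rarely observed. Let $r_j=1/(a_j\gamma)$ and $u_0=\epsilon\alpha k^{-r_j/2}$, where $\epsilon$ is a small constant. Define $P_1$ by
$$\mathrm{RVaR}(u|x')=u^{-\gamma}\big(1+b_1(x')(1-u/u_0)_+\big).$$
The oscillation on $B$ is zero, $f_h(s)\le2s^{-\gamma}$, and $f(s)=s^{-\gamma}$ on $[1/2,2]$. So $P_1\in\mathcal P$.

The quantile coupling gives $d_{TV}(P_0^{\otimes n},P_1^{\otimes n})\le2^p\epsilon k^{1-r_j/2}$. The relative increase of $\theta_j$ is at least $c(u_0/\alpha)^{1-1/r_j}$. By (20),
$$2\mathcal R\ge\big(c\,\epsilon^{1-1/r_j}-2^p\epsilon\big)k^{1-r_j/2},$$
and the bracket is positive for small $\epsilon$.

The remaining models have the form $\bar F(y|x')=\alpha\,G(y^{-1/\gamma}/\alpha\,|\,x')$, where $G(\cdot|x')$ is an increasing bijection of $[0,1/\alpha]$. The identity gives $P_0$.

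**The oscillation term.** Put
$$A_1=\max\big(2,(1-\xi)^{-1/\gamma}\big),\qquad \omega'=\epsilon\min(\omega,k^{-1/2}),\qquad b_2(x')=\Big(1-\frac{|x'-x|}{\epsilon h}\Big)_+ .$$
For $\alpha\le1/(2A_1)$, define $P_1$ by
$$G(v|x')=v+\omega'b_2(x')\min\big(v,(2A_1-v)_+\big).$$
Above $(1-\xi)q$, the conditional law is $1+\omega'b_2(x')$ times the Pareto law. Hence (A.3) holds, even with $\omega|x'-x|/h$ in place of $\omega$. Also $f_h(s)\le f(s)=s^{-\gamma}$ on $(0,2]$, so $P_1\in\mathcal P$.

The relative change of $\theta_j$ is at least $c\omega'$. The $\chi^2$ divergence for one observation is at most $2A_1\omega'^2\epsilon^pk/n$. By Pinsker's inequality and (20),
$$2\mathcal R\ge(c-C\epsilon^{p/2})\sqrt k\,\omega',$$
and again the bracket is positive for small $\epsilon$.

**The smoothness term.** Here a finite difference of high order replaces the two-point comparison. Let $\tau=k^{-1/2-\varepsilon/\beta_j}$, and fix an integer $N_1$ so large that $(\sqrt k\,\tau)^{N_1}=o(\sqrt k\,\tau^{\beta_j})$.

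Let $\chi$ be a smooth function supported in $[-1,1]$, with $0\le\chi\le1/4$ and $|\chi'|\le1/2$, and equal to a constant $c_1>0$ on $[-1/2,1/2]$. Let $g(v)=\min(4v,1,(5-v)_+)$. For $\alpha\le1/5$ and $0\le s\le N_1\tau$, define $P^s$ by
$$G_s(v|x')=v+b_1(x')\big\{s\,g(v)+\tau^\beta\chi((v-1)/\tau)\big\}.$$

On $B$ this function does not depend on $x'$, so the oscillation is zero and
$$f(t)=f_h(t)=\big(G_s^{-1}(t)/G_s^{-1}(1)\big)^{-\gamma}.$$
As $v\le G_s(v)\le2v$, (A.1) holds. On $[1/4,4]$, $G_s'$ lies in $[1/2,3/2]$ and $G_s$ has a bounded Hölder norm of order $\beta$. Then $G_s^{-1}$ and $f$ have bounded Hölder norms of that order on $[1/2,2]$, which gives (A.2). Thus $P^s\in\mathcal P$.

Let $\vartheta(s)$ be the value that $\theta_j$ would take without the term in $\chi$. For $j=0$ it is $(\alpha(1-s))^{-\gamma}$. For $j\ge1$,
$$\vartheta(s)=\alpha^{-a_j\gamma}\Big(\int_0^{1-s}v^{-a_j\gamma}dv+4s\int_0^{1/4}v^{-a_j\gamma}dv\Big).$$
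In both cases each derivative of $\vartheta/\vartheta(0)$ is bounded.

For $s=i\tau$ with $i\ge1$, the term in $\chi$ vanishes on $[0,1-s]$ and $G_s(1-s)=1$. So $\theta_j(P^{i\tau})=\vartheta(i\tau)$. For $s=0$, we have $G_0^{-1}(t)\le t$ everywhere, and $G_0^{-1}(t)=t-c_1\tau^\beta$ on $[1-\tau/4,1]$. So $\theta_j(P^0)/\vartheta(0)-1\ge c\tau^{\beta_j}$.

Let $\tilde\sigma$ be $\check\sigma$ clipped to the interval from $\vartheta(0)/(2\Lambda\sqrt k)$ to $2\Lambda\vartheta(0)/\sqrt k$. Under each $P^s$, it differs from $\check\sigma$ with probability at most $\mathcal R$. Put
$$H(s)=\mathbb E_{P^s}\Phi\big((\check\theta-\vartheta(s))/\tilde\sigma\big)-1/2 .$$
By the preceding paragraph and (19),
$$|H(i\tau)|\le2\mathcal R\quad(1\le i\le N_1),\qquad |H(0)|\ge c\sqrt k\,\tau^{\beta_j}-2\mathcal R.\tag{21}$$

We now bound the derivatives of $H$. The density of one observation is affine in $s$. So the likelihood ratio of the sample under $P^{s+t}$ and $P^s$ is $\prod_{i\le n}(1+t\,\mathsf g_i)$, where the $\mathsf g_i$ are independent and centred under $P^s$, with variance at most $Ck/n$.

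The $l$-th derivative of this product at $t=0$ is $l!$ times a sum of $\binom nl$ orthogonal products. Its $L^2$ norm is therefore at most $C_lk^{l/2}$. Thanks to the clipping, the $l$-th derivative of $s\mapsto\Phi((\check\theta-\vartheta(s))/\tilde\sigma)$ is also bounded by $C_lk^{l/2}$. Leibniz's rule gives $|H^{(N_1)}|\le Ck^{N_1/2}$, and hence
$$\Big|\sum_{i=0}^{N_1}(-1)^i\binom{N_1}iH(i\tau)\Big|\le C(\sqrt k\,\tau)^{N_1}.$$
With (21), this gives $c\sqrt k\,\tau^{\beta_j}\le2^{N_1+1}\mathcal R+C(\sqrt k\,\tau)^{N_1}$. By the choice of $N_1$, for large $k$,
$$\mathcal R\ge c\sqrt k\,\tau^{\beta_j}=c\,k^{(1-\beta_j)/2-\varepsilon}.\qquad∎$$

## References

Bahadur, R. R. and Savage, L. J. [1956]. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. [2006]. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 333–382.

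Calonico, S., Cattaneo, M. D. and Farrell, M. H. [2022]. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28; arXiv:1808.01398.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. [2026]. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. [2023]. Inference for extremal regression with dependent heavy-tailed data. *Ann. Statist.* 51, 2040–2066.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. [2025]. Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

[EGG] El Methni, J., Gardes, L. and Girard, S. Nonparametric estimation of tail risk measures from heavy-tailed distributions.

El Methni, J., Gardes, L. and Girard, S. [2014]. Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. *Scand. J. Statist.* 41, 988–1012.

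El Methni, J., Gardes, L. and Girard, S. [2018]. Kernel estimation of extreme regression risk measures. *Electron. J. Statist.* 12, 359–398.

Gribkova, N. V. and Helmers, R. [2011]. Second order approximations for slightly trimmed sums. arXiv:1104.3347.

Hall, P. and Jing, B.-Y. [1995]. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 363–375.

Lou, M., Bresler, G. and Pananjady, A. [2024]. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Rosenthal, H. P. [1970]. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.
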